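# Necessary and Sufficient Conditions for Consistency of the Computable Plug-In Estimator of Minimum Volume Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A novelty detector with a prescribed false alarm rate can be built from a minimum volume set, the smallest region that holds a given share of the normal events. Hyndman's plug-in estimator of this set cuts a kernel density estimate at a sample quantile of its own values. Park, Huang, and Ding proved it consistent in probability for smooth densities with regular contours and for a narrow range of bandwidths. We determine when it is consistent for an independent sample from an arbitrary distribution on $\mathbb R^d$ without atoms. The kernel is nonnegative, positive near the origin, nonincreasing along rays, and has an integrable radial envelope. With probability one, simultaneously for all bandwidth sequences $h_n\to0$, the estimator is consistent at every coverage level if and only if the expected number of observations within distance $h_n$ of a typical point diverges. For every density, including those with flat parts, this condition is $nh_n^d\to\infty$. For densities we also bound the limiting coverage when $nh_n^d$ has a finite limit.

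*Subject classifications:* minimum volume sets; novelty detection; plug-in estimator; universal consistency; data-driven bandwidth.

## 1. Introduction

In fault detection, quality control, and medical screening, a new observation must often be judged against a record of normal events only. One accepts the observation if it falls in a region that has probability $\alpha$ under normal conditions, so that the type-I error is $1-\alpha$. When nothing is known about the anomalies, it is natural to make this region as small as possible. The result is a minimum volume (MV) set.

MV-sets are estimated in two ways. Direct methods minimize volume over a fixed class of sets (Polonik 1995, Scott and Nowak 2006). Plug-in methods take an upper level set of a density estimate. Hyndman (1996) made the second approach easy to compute by choosing the level so that a fraction $\alpha$ of the training points is accepted. Park et al. (2010, Theorem 1) proved that the coverage of this set tends to $\alpha$ and that its symmetric difference from the MV-set has vanishing volume, both in probability. They assume a twice continuously differentiable density that vanishes at infinity and has nonzero gradient near the target contour. They also assume a continuously differentiable radial kernel with compact support, and

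$$nh_n^{d+4}(\log n)^2\to0,\qquad nh_n^{d+2}/\log n\to\infty. \tag{1}$$

Later work gives finer conclusions for regular distributions. Cadre et al. (2013) found the exact rate of the symmetric difference. Lei et al. (2013) obtained rates under Hölder smoothness and a two-sided margin condition. They also showed that a slightly lowered level gives expected coverage at least $\alpha$ for every distribution, and noted that the unmodified estimator lacks this guarantee. Chen (2019) proved consistency of the associated density ranking for singular distributions built from Morse densities on smooth manifolds. For related estimators, Samworth and Wand (2010) and Doss and Weng (2018) derived risk expansions, and Ohn (2026) derived minimax rates with sample splitting. These three papers assume smoothness and exclude flat parts at the target level. Rigollet and Vert (2009) allow flat parts, but their level is known in advance.

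For density estimation itself, no regularity is needed. Devroye (1983) showed that the kernel estimate is consistent in $L_1$ exactly when $h_n\to0$ and $nh_n^d\to\infty$, and Devroye and Penrod (1984) treated data-driven bandwidths. These results do not settle the question for Hyndman's estimator. On a flat part of the density, the accepted points are selected by estimation noise alone, and the same noise determines the level. For a singular distribution, there is no density to estimate.

This paper gives a corresponding theory for Hyndman's estimator, with kernels satisfying Assumption 1 below. For every distribution without atoms, we characterize the vanishing bandwidth sequences that give consistency at all $\alpha$. Convergence is almost sure, and one exceptional null set serves for all sequences, so the bandwidth may depend on the data in any way. For densities, (1) is replaced by $h_n\to0$ and $nh_n^d\to\infty$. Our results concern consistency; we do not claim rates.

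Section 2 defines the estimator and states the results. Section 3 works out three examples, §4 concludes, and §5 contains the proofs.

## 2. Set Estimation for Novelty Detection

Let the normal events $X_1,X_2,\dots$ be independent with distribution $P$ on $\mathbb R^d$, and let $P_n$ be the empirical distribution of the first $n$. Write $\lambda$ for Lebesgue measure and $B(x,h)$ for the closed ball. For $\alpha\in(0,1)$, let $\mathscr M_\alpha$ be the collection of Borel sets that solve

$$\min\{\lambda(A):P(A)\ge\alpha\}. \tag{2}$$

The solution need not be unique when the density has a flat part.

### 2.1. The Plug-In Estimator

Given a kernel $K$ and a bandwidth $h_n>0$, put

$$\hat f_n(x)=\frac1{nh_n^d}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad z_{n,\alpha}=\max\{y:P_n\{\hat f_n\ge y\}\ge\alpha\}.$$

Thus $z_{n,\alpha}$ is the $\lceil n\alpha\rceil$th largest of the values $\hat f_n(X_i)$. Using an adjacent order statistic would not affect our arguments. The computable plug-in estimator is

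$$\hat A_{n,\alpha}=\{x:\hat f_n(x)\ge z_{n,\alpha}\}.$$

We call it *consistent at $\alpha$* if

$$P(\hat A_{n,\alpha})\to\alpha\qquad\text{and}\qquad\inf_{A\in\mathscr M_\alpha}\lambda(\hat A_{n,\alpha}\,\Delta\,A)\to0. \tag{3}$$

When the MV-set is unique up to null sets, these are the two limits in the theorem of Park et al. (2010).

It is convenient to measure the level in units of the contribution that an observation makes at its own location. Define

$$k=\frac K{K(0)},\qquad S_h(x)=\sum_{j=1}^nk\Big(\frac{x-X_j}h\Big),\qquad T_{n,\alpha}=\frac{nh_n^d\,z_{n,\alpha}}{K(0)}.$$

Then $\hat A_{n,\alpha}=\{S_{h_n}\ge T_{n,\alpha}\}$ and $1\le T_{n,\alpha}\le n$. We call $S_h(x)$ the score of $x$.

### 2.2. Consistency for Distributions Without Atoms

We need one condition on the kernel.

**Assumption 1.** *The kernel $K:\mathbb R^d\to[0,\infty)$ is a Borel probability density that is bounded away from zero near the origin. It satisfies $K(su)\ge K(u)$ for all $u$ and all $s\in[0,1]$, and $\int\sup_{\|v\|\ge\|u\|}K(v)\,du<\infty$.*

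This covers every bounded, radially nonincreasing density. It also covers both kernels in the experiments of Park et al. (2010), the Gaussian and the Gaussian truncated to a cube.

**Theorem 1.** *Suppose that Assumption 1 holds and that $P$ has no atoms. There is an event of probability one on which the following statements hold for every sequence $h_n\to0$.*

*(a) For each $\alpha\in(0,1)$, if $T_{n,\alpha}\to\infty$, then the estimator is consistent at $\alpha$.*

*(b) The following are equivalent:*

- *(i) the estimator is consistent at every $\alpha\in(0,1)$;*
- *(ii) $\sup_{0<\alpha<1}|P(\hat A_{n,\alpha})-\alpha|\to0$;*
- *(iii) $T_{n,\alpha}\to\infty$ for every $\alpha\in(0,1)$;*
- *(iv) $P\{x:nP(B(x,h_n))\le M\}\to0$ for every $M<\infty$.*

*(c) The condition $nh_n^d\to\infty$ implies (i)–(iv). It is equivalent to them if $P$ has a nonzero absolutely continuous part.*

Part (a) gives a sufficient condition in terms of a number that is computed along with the estimator. Part (b) says that the bandwidth requirement is set by the local mass of $P$, which need not scale with the ambient dimension.

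**Remark 1 (Atoms).** The class of distributions cannot be enlarged. The sets $\hat A_{n,\alpha}$ are nested in $\alpha$. If $P$ has an atom of mass $p$, their probabilities skip an interval of length $p$, so the supremum in (ii) is at least $p/2$.

**Remark 2 (An Automatic Bandwidth).** Fix $\alpha$, regard $T_{n,\alpha}$ as a nondecreasing function of the bandwidth, and set

$$h_n=2\inf\{h:T_{n,\alpha}(h)\ge\sqrt n\}.$$

The infimum is almost surely positive for $n\ge2$, because $T_{n,\alpha}(h)\to1$ as $h\to0$. For each fixed $h$, finitely many small cubes of positive probability carry mass greater than $\alpha$, so $\liminf T_{n,\alpha}(h)/n>0$ almost surely. Hence $h_n\to0$. By part (a), this rule is almost surely consistent at $\alpha$ for every $P$ without atoms.

### 2.3. Failure Outside the Bandwidth Conditions

For densities, a bandwidth that is too small causes failure at every individual $\alpha$, provided that $K$ is not a box kernel. To describe the failure, draw $X$ from the density $f$. Given $X$, let $\Pi$ be a homogeneous Poisson process on $\mathbb R^d$ with intensity $cf(X)$, and put

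$$Z=\sum_{u\in\Pi}k(u),\qquad \xi_\alpha=\inf\{t:\Pr(Z\le t)\ge1-\alpha\}.$$

**Theorem 2.** *Suppose that Assumption 1 holds, that $\lambda\{0<K<K(0)\}>0$, and that $P$ has a density $f$. On the event of Theorem 1, the following holds for every $\alpha\in(0,1)$. Along any sequence or subsequence with $nh_n^d\to c\in[0,\infty)$,*

$$\limsup P(\hat A_{n,\alpha})\le\Pr(Z\ge\xi_\alpha+1)<\alpha. \tag{4}$$

*If the distribution function of $Z$ is continuous and strictly increasing on $[0,\infty)$, the coverage converges to the middle term of (4). Moreover, for each single $\alpha$ and every sequence $h_n\to0$, the estimator is consistent at $\alpha$ if and only if $nh_n^d\to\infty$.*

The last result shows that $h_n\to0$ is needed too. It applies to the Gaussian kernel and to all continuously differentiable, radially nonincreasing kernels with compact support.

**Theorem 3.** *Suppose that Assumption 1 holds and that $K$ is continuously differentiable with bounded gradient. Fix $\alpha\in(0,1)$ and a deterministic sequence $h_n>0$. Then (3) holds in probability for every density if and only if $h_n\to0$ and $nh_n^d\to\infty$. In that case it holds almost surely for every distribution without atoms.*

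## 3. Examples

In all three examples $K$ is the Gaussian kernel and $h_n\to0$.

### 3.1. Uniform Data

Let $P$ be uniform on a Borel set $D$ with $0<\lambda(D)<\infty$. No level set of the density has probability $\alpha$, so thresholding the true density cannot solve (2). Thresholding its estimate does. Almost surely, $P(\hat A_{n,\alpha})\to\alpha$ and $\lambda(\hat A_{n,\alpha}\setminus D)\to0$ whenever $nh_n^d\to\infty$. No random tie-breaking is needed.

### 3.2. Data on a Sphere

Let $P$ be uniform on the unit sphere in $\mathbb R^d$, $d\ge2$. On the sphere, $P(B(x,h))$ is of order $h^{d-1}$. The type-I error therefore converges to its nominal value at all $\alpha$ exactly when $nh_n^{d-1}\to\infty$. If $P$ is mixed with a density in any positive proportion, the condition becomes $nh_n^d\to\infty$.

### 3.3. A Bandwidth That Is Too Small

Let $P$ be uniform on the unit square, and let $nh_n^2\to1/(2\pi)$. Because $\lambda\{k>s\}=2\pi\log(1/s)$, the values $k(u)$, $u\in\Pi$, form a Poisson process on $(0,1)$ with intensity $ds/s$. Their sum has the Dickman distribution (see Penrose and Wade 2004). Its density is positive on $(0,\infty)$, and equals $e^{-\gamma_0}$ on $(0,1]$ and $e^{-\gamma_0}(1-\log t)$ on $[1,2]$, where $\gamma_0$ is Euler's constant.

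For $\alpha=0.95$ we get $\xi_\alpha=0.05e^{\gamma_0}$. By Theorem 2, the type-I error converges almost surely to

$$e^{-\gamma_0}\{1+2\xi_\alpha-(1+\xi_\alpha)\log(1+\xi_\alpha)\}\approx0.61,$$

although its nominal value is $0.05$.

## 4. Conclusion

Consistency of the computable plug-in estimator does not depend on smoothness, on regular contours, or on the existence of a density. Under Assumption 1, for a distribution without atoms and a vanishing bandwidth, the only obstacle is that each training point adds one unit to its own score. This unit is harmless when the threshold $T_{n,\alpha}$ diverges, and a bandwidth that makes it diverge can be chosen from the data.

## 5. Proofs

We first show that training scores behave like the scores of new points plus one. We then show that the scores of new points cannot concentrate in a short interval at a high level.

Several devices are borrowed. Combining deletion of observations with a concentration-function bound goes back to Devroye and Wagner (1979), who studied kernel classification rules. Inequality (6) is a version of the covering lemma of Devroye and Krzyżak (1989). The Fourier step in Lemma 2 is the method of Esseen (1966), and the reduction to histograms in §5.4 follows Devroye (1983). The limit $Z$ is a weighted version of the mixed Poisson degree distribution of random geometric graphs (Penrose 2003).

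Below, $\Pr$ and $E$ refer to the sample, while $P\{\cdot\}$ measures a set of points $x$ with the sample held fixed. Assumption 1 is in force, and $P$ has no atoms.

### 5.1. Preliminaries

We use the following standard inequalities.

- The empirical distribution function of $m$ independent, identically distributed variables has uniform error greater than $s$ with probability at most $2e^{-2ms^2}$ (Massart 1990).
- A function of $n$ independent variables that changes by at most $b$ when one variable is replaced deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(nb^2)}$ (McDiarmid 1989).
- A sum $\zeta$ of independent $[0,1]$-valued variables satisfies the Chernoff bounds $\Pr(\zeta\ge s)\le(eE\zeta/s)^s$ and $\Pr(\zeta\le E\zeta/2)\le e^{-E\zeta/8}$.

Choose $r,\kappa\in(0,1]$ with $k\ge\kappa$ on $B(0,r)$. Let $\mathscr Q_h=\{Q_a:a\in\mathbb Z^d\}$ be the partition into half-open dyadic cubes whose diameter lies in $(rh/2,rh]$. We call these cubes *cells*, and write $q_h(x)$ for the probability of the cell that contains $x$. Put

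$$\bar k(s)=\sup_{\|u\|\ge s}k(u),\qquad \gamma(a)=\bar k\Big(\frac{r(\|a\|_\infty-1)_+}{2\sqrt d}\Big),\qquad\Gamma=\sum_{a\in\mathbb Z^d}\gamma(a).$$

Assumption 1 gives $\Gamma<\infty$. For $x\in Q_a$ and $y\in Q_{a'}$,

$$\kappa\,1_{\{a=a'\}}\le k\Big(\frac{x-y}h\Big)\le\gamma(a-a'). \tag{5}$$

Summing over cells shows that, for all $y$, all $h$, and every sample,

$$\int\frac{k((x-y)/h)}{q_h(x)}\,P(dx)\le\Gamma,\qquad\int\frac{S_h}{nq_h}\,dP\le\Gamma. \tag{6}$$

Because $P$ has no atoms, $\sup_yP(B(y,\delta))\to0$ as $\delta\to0$. Hence

$$\omega(\delta):=\sup_y\int k\Big(\frac{x-y}\delta\Big)P(dx)\le\sup_yP(B(y,\sqrt\delta))+\bar k(\delta^{-1/2})\to0. \tag{7}$$

Finally, set $\eta_n=n^{-3/4}$.

### 5.2. Three Estimates at a Fixed Bandwidth

**Lemma 1.** *Let $g:\mathbb R^d\times\mathbb R^d\to[0,1]$ be Borel. Let $\mu$ be the law under $P$ of $G(x)=\sum_jg(x,X_j)$, and let $\nu$ be the empirical law of $G_i=\sum_{j\ne i}g(X_i,X_j)$, $1\le i\le n$. For $\varepsilon>0$ and $n\ge n_0(\varepsilon)$, with probability at least $1-n^{-4}$, for all real $t$,*

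$$\nu[t,\infty)\le\mu[(1-\eta_n)t,\infty)+\varepsilon,\qquad\mu[t,\infty)\le\nu[(1-\eta_n)t,\infty)+\varepsilon.$$

*Proof.* Let $m=\lceil n^{1/5}\rceil$. For each $m$-element set $J\subset\{1,\dots,n\}$, put $G^J(x)=\sum_{j\notin J}g(x,X_j)$. Let $\mu_J$ be the law of $G^J$ under $P$, and let $\nu_J$ be the empirical law of $G^J(X_i)$, $i\in J$. Given the observations outside $J$, these $m$ values are independent with law $\mu_J$. Thus

$$\Pr\Big(\sup_t|\mu_J[t,\infty)-\nu_J[t,\infty)|>\varepsilon/3\Big)\le2e^{-2m\varepsilon^2/9}.$$

By Markov's inequality, the fraction of sets $J$ for which this event occurs is at most $\varepsilon/3$, except with probability $(6/\varepsilon)e^{-2m\varepsilon^2/9}\le n^{-4}$. Outside that exception, the averages $\bar\mu$ and $\bar\nu$ over all $J$ satisfy

$$\sup_t|\bar\mu[t,\infty)-\bar\nu[t,\infty)|\le2\varepsilon/3. \tag{8}$$

Now fix the sample. Choose $J$ uniformly, and then choose $i$ uniformly in $J$. The variables $G_i$ and $G^J(X_i)$ have laws $\nu$ and $\bar\nu$. Their difference is nonnegative, and its mean given $i$ is $G_i(m-1)/(n-1)\le G_im/n$. It therefore exceeds $\eta_nG_i$ with probability at most $m/(n\eta_n)\le2n^{-1/20}$. Hence

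$$\bar\nu[t,\infty)\le\nu[t,\infty)\le\bar\nu[(1-\eta_n)t,\infty)+2n^{-1/20}.$$

The same inequalities hold for $\mu$ and $\bar\mu$, because $G(x)-G^J(x)$ is nonnegative with mean $G(x)m/n$. Combining them with (8) proves the lemma. ∎

The next lemma takes the place of all regularity conditions on $P$.

**Lemma 2.** *For $\varepsilon\in(0,1)$ there are $\delta>0$, $t_0$, and $n_0$ such that, whenever $n\ge n_0$, $h\le\delta$, and $t_0\le t\le n$,*

$$\Pr\big(P\{|S_h-t|\le t^{1/3}\}>\varepsilon\big)\le n^{-5}.$$

*Proof.* Write $w=t^{1/3}$ and $H=\{x:|S_h(x)-t|\le w\}$. Take $t_0$ large enough that $\Gamma\le w\le t/2$. Choose an integer $R$ with $\sum_{a\ne0}\gamma(Ra)\le\kappa/2$, and give each cell one of $R^d$ colors according to its index modulo $R$. Put

$$\tau=\frac\varepsilon{4\Gamma},\qquad\varepsilon'=\frac\varepsilon{2R^d},\qquad \ell=\begin{cases}72,&t\ge\sqrt n,\\ \lceil n^{1/4}\rceil,&t<\sqrt n.\end{cases}$$

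*Step 1: Discarding cells of very small or very large mass.* On $H\cap\{nq_h<\tau t\}$ we have $S_h/(nq_h)\ge1/(2\tau)$. By (6), this set has $P$-measure at most $\varepsilon/2$.

Call a cell heavy if its mass exceeds $\varepsilon'/(2\ell)$. If $t\ge\sqrt n$, there are no heavy cells once $\delta$ is small. If $t<\sqrt n$, every heavy cell contains at least $n\varepsilon'/(4\ell)$ observations, except with probability

$$(2\ell/\varepsilon')e^{-n\varepsilon'/(16\ell)}=o(n^{-5}).$$

For large $n$, (5) then gives $S_h>2\sqrt n>t+w$ on all heavy cells, so $H$ meets none of them.

For each color, let $U$ be the union of the cells of that color with

$$\tau t/n\le P(Q)\le\varepsilon'/(2\ell).$$

These $R^d$ sets are deterministic. Apart from the exceptional event above, $P(H)>\varepsilon$ implies $P(H\cap U)\ge\varepsilon'$ for one of them.

*Step 2: Reduction to $\ell$ fixed points.* Suppose that $P(H\cap U)\ge\varepsilon'$. Removing fewer than $\ell$ cells from $H\cap U$ leaves mass at least $\varepsilon'/2$. Hence the tuples in $(H\cap U)^\ell$ with entries in distinct cells have $P^\ell$-measure at least $(\varepsilon'/2)^\ell$. Markov's inequality and Fubini's theorem give

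$$\Pr(P(H\cap U)\ge\varepsilon')\le(2/\varepsilon')^\ell\sup\Pr(x_1,\dots,x_\ell\in H), \tag{9}$$

where the supremum is over points in distinct cells of $U$.

*Step 3: The joint law of the scores.* Fix such points, and let $v(y)=(k((x_i-y)/h))_{i\le\ell}$. Temporarily replace the sample size by an independent Poisson variable with mean $n$. The characteristic function $\chi$ of $(S_h(x_i))_{i\le\ell}$ then satisfies

$$|\chi(\theta)|=\exp\Big\{-n\int(1-\cos\langle\theta,v(y)\rangle)\,P(dy)\Big\}.$$

If $\|\theta\|_\infty\le1/w$, then $|\langle\theta,v(y)\rangle|\le\Gamma/w\le1$ by (5). Let $Y_i$ have law $P$ conditioned on the cell of $x_i$. Because $1-\cos s\ge s^2/4$ for $|s|\le1$, and each of these cells has $nP(Q)\ge\tau t$,

$$-\log|\chi(\theta)|\ge\frac{\tau t}4\,E\sum_{i=1}^\ell\langle\theta,v(Y_i)\rangle^2.$$

The matrix with rows $v(Y_i)$ has diagonal entries at least $\kappa$. Its off-diagonal part has all row and column sums at most $\kappa/2$, by (5) and the choice of $R$, and so has operator norm at most $\kappa/2$. The sum of squares is therefore at least $\kappa^2\|\theta\|^2/4$. Thus

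$$|\chi(\theta)|\le\exp(-\tau t\kappa^2\|\theta\|^2/16)\qquad\text{for }\|\theta\|_\infty\le1/w.$$

The function

$$s\mapsto\Big(\frac{\sin(s/(2w))}{s/(2w)}\Big)^2=\int e^{\mathrm isu}\,w(1-w|u|)_+\,du$$

is nonnegative, and is at least $1/2$ on $[-w,w]$. Evaluate it at each $S_h(x_i)-t$, multiply, and take expectations. In the Poisson model this gives

$$\Pr(x_1,\dots,x_\ell\in H)\le(2w)^\ell\int_{\|\theta\|_\infty\le1/w}|\chi(\theta)|\,d\theta\le\Big(\frac{8\sqrt\pi\,w}{\kappa\sqrt{\tau t}}\Big)^\ell.$$

The Poisson sample size equals $n$ with probability at least $1/(3\sqrt n)$. For the original sample, (9) is therefore at most $3\sqrt n\,(Ct^{-1/6})^\ell$, where $C$ depends only on $\varepsilon$, $K$, and $d$.

If $t\ge\sqrt n$, this is $O(n^{-11/2})$. If $t<\sqrt n$, enlarge $t_0$ so that $Ct_0^{-1/6}\le1/2$, and the bound is at most $3\sqrt n\,2^{-n^{1/4}}$. Summing over the colors and adding the exception in Step 1 completes the proof. ∎

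**Lemma 3.** *Let $\Lambda_n(\theta,h)=E\int e^{-\theta S_h}\,dP$. For $\theta,\varepsilon>0$, $n\ge n_0(\theta,\varepsilon)$, and every $h>0$,*

$$\Pr\Big(\Big|\int e^{-\theta S_h}\,dP-\Lambda_n(\theta,h)\Big|>\varepsilon\Big)\le n^{-4}.$$

*Proof.* By (5),

$$Ee^{-\theta S_h(x)}\le\exp\{-(1-e^{-\theta\kappa})\,nq_h(x)\}. \tag{10}$$

The integral over $\{q_h>n^{-2/3}\}$ thus has mean at most $\exp\{-(1-e^{-\theta\kappa})n^{1/3}\}$, and Markov's inequality controls it. By (6), replacing one observation changes the integral over $\{q_h\le n^{-2/3}\}$ by at most $2\theta\Gamma n^{-2/3}$. By McDiarmid's inequality, this integral deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp\{-\varepsilon^2n^{1/3}/(8\theta^2\Gamma^2)\}$. ∎

### 5.3. All Bandwidths at Once

Given a sequence $h_n$, let $\mu_n$ be the law of $S_{h_n}$ under $P$, and let $\nu_n$ be the law of $S_{h_n}-1$ under $P_n$. With $T=T_{n,\alpha}$, the definitions give

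$$P(\hat A_{n,\alpha})=\mu_n[T,\infty),\qquad\nu_n(T-1,\infty)\le\alpha\le\nu_n[T-1,\infty). \tag{11}$$

**Lemma 4.** *With probability one, every sequence $h_n\to0$ has the following properties.*

*(A) There are $\varepsilon_n\to0$ such that, for all $t$,*

$$\nu_n[t,\infty)\le\mu_n[(1-\eta_n)t-\varepsilon_n,\infty)+\varepsilon_n,$$

*and the same holds with $\mu_n$ and $\nu_n$ interchanged.*

*(B) If $t_n\to\infty$ and $t_n\le n$, then $\mu_n[t_n-2t_n^{1/4},\,t_n+2t_n^{1/4}]\to0$.*

*(C) For each positive integer $\theta$, $\int e^{-\theta s}\mu_n(ds)-\Lambda_n(\theta,h_n)\to0$.*

*(D) If $nh_n^d\to\infty$, then $\sum_{Q\in\mathscr Q_{h_n}}|P_n(Q)-P(Q)|\to0$.*

*Proof.* The function $\psi(h)=\iint k((x-y)/h)\,P(dx)P(dy)$ is nondecreasing. It is positive by (5), and it tends to zero as $h\to0$ by (7). For each $n$, partition $(0,\infty)$ into at most $n^2$ nonempty intervals, possibly single points, of the form

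$$I=\{h:(j-1)n^{-2}<\psi(h)\le jn^{-2}\}.$$

Choose $h_I\in I$. Let $g_I^+(x,y)$ and $g_I^-(x,y)$ be the supremum and infimum of $k((x-y)/h)$ over $h\in I$, and put $S_I^\pm(x)=\sum_jg_I^\pm(x,X_j)$. By monotonicity along rays, $g_I^\pm$ are monotone limits along sequences in $I$. They are therefore Borel, equal to one on the diagonal, and satisfy

$$\iint(g_I^+-g_I^-)\,dP\,dP\le n^{-2}.$$

Given $\varepsilon>0$, choose $\delta$ with $\omega(\delta)\le\varepsilon/4$. If $I\subset(0,\delta]$, then $\int(S_I^+-S_I^-)\,dP$ is a sum of independent variables in $[0,\varepsilon/4]$ with total mean at most $1/n$. By the Chernoff bound, it exceeds $\varepsilon$ with probability at most $(e/(n\varepsilon))^4$.

For each rational $\varepsilon\in(0,1)$ and each positive integer $\theta$, apply the following to every interval $I$ that meets the relevant hypothesis:

- the bound just obtained;
- Lemma 1, with $g=g_I^+$ and with $g=g_I^-$;
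- Lemma 2, with $h=h_I$ and each integer $t\in[t_0,n]$;
- Lemma 3, with $h=h_I$.

The total failure probability is $O(n^{-2})$. By the Borel–Cantelli lemma, there is an event of probability one on which, for each $\varepsilon$ and $\theta$, all these conclusions hold for large $n$. This event does not refer to any bandwidth sequence.

Now let $h_n\to0$, and let $I=I_n$ contain $h_n$. For any $\delta>0$ we eventually have $\psi(h_n)+n^{-2}<\psi(\delta)$, and then $I\subset(0,\delta]$. Hence

$$\int(S_I^+-S_I^-)\,dP\to0. \tag{12}$$

Choose $\beta_n\to0$ with $P\{S_I^+-S_I^->\beta_n\}\to0$. Uniformly in $t$,

$$\begin{aligned}\nu_n[t,\infty)&\le P_n\{S_I^+-1\ge t\}\le P\{S_I^+\ge(1-\eta_n)t\}+o(1)\\&\le\mu_n[(1-\eta_n)t-\beta_n,\infty)+o(1),\\[2pt] \mu_n[t,\infty)&\le P\{S_I^-\ge t-\beta_n\}+o(1)\le P_n\{S_I^--1\ge(1-\eta_n)(t-\beta_n)\}+o(1)\\&\le\nu_n[(1-\eta_n)t-\beta_n,\infty)+o(1).\end{aligned}$$

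This proves (A).

By (12), $|S_{h_n}-S_{h_I}|\le1$ outside a set of vanishing $P$-measure. Outside that set, for large $n$, the inequality $|S_{h_n}-t_n|\le2t_n^{1/4}$ implies $|S_{h_I}-\lfloor t_n\rfloor|\le\lfloor t_n\rfloor^{1/3}$. Thus (B) follows from the conclusion of Lemma 2.

Property (C) follows from the conclusion of Lemma 3, from (12), and from $|\Lambda_n(\theta,h_n)-\Lambda_n(\theta,h_I)|\le\theta/n$.

For (D), fix a positive integer $L$ and a rational $\varepsilon>0$. For large $n$, take the finest partition of $W=[-L,L)^d$ into at most $\varepsilon^2n$ equal dyadic cubes. The probability that some union $U$ of these cubes has $|P_n(U)-P(U)|>\varepsilon$ is at most $2^{1+\varepsilon^2n}e^{-2n\varepsilon^2}$, which is summable. Discard the corresponding null sets for all $L$ and $\varepsilon$.

If $h_n\to0$ and $nh_n^d\to\infty$, then $W$ is eventually a union of $o(n)$ cells, each of which is a union of these cubes. The sum in (D) is then eventually at most $3\varepsilon+2P(W^c)$, which can be made arbitrarily small. ∎

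In §§5.4 and 5.5 we work on the event of Lemma 4. Its conclusions also apply along subsequences, because a subsequence can be completed to a sequence with the required properties. By (A), along any subsequence, $\mu_n$ converges weakly on the compact space $[0,\infty]$ if and only if $\nu_n$ does, and the limits agree.

### 5.4. Proof of Theorem 1

**Part (a): Coverage.** Let $T=T_{n,\alpha}\to\infty$. Because $T\le n$, we have $\eta_nT\le T^{1/4}$. Apply (A) at $t=T-1$, and in the interchanged form at $t=T+2T^{1/4}\le2T$. Together with (11), this gives, for large $n$,

$$\mu_n[T-2T^{1/4},\infty)\ge\alpha-\varepsilon_n,$$

$$\mu_n[T+2T^{1/4},\infty)\le\nu_n[T-\varepsilon_n,\infty)+\varepsilon_n\le\alpha+\varepsilon_n.$$

By (B), $P(\hat A_{n,\alpha})\to\alpha$.

**Part (a): Volume.** Write $\hat A=\hat A_{n,\alpha}$. Decompose $P$ as $f\,d\lambda+P_s$, where $P_s$ has mass $\sigma$ and is carried by a Lebesgue-null Borel set $N$. It suffices to prove the second limit in (3) along subsequences on which $z_{n,\alpha}\to y\in[0,\infty]$.

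If $y=\infty$, then $\lambda(\hat A)\le1/z_{n,\alpha}\to0$. Thus $\alpha=\lim P(\hat A)\le\sigma$. It follows that $N\in\mathscr M_\alpha$, and $\lambda(\hat A\,\Delta\,N)\to0$.

Suppose that $y<\infty$. Then $nh_n^d=K(0)T/z_{n,\alpha}\to\infty$. We claim that, for all $\varepsilon,M>0$,

$$\lambda\{|\hat f_n-f|>\varepsilon\}\to0,\qquad P_s\{\hat f_n\le M\}\to0. \tag{13}$$

Write $h=h_n$ and $K_h=h^{-d}K(\cdot/h)$. For $\beta>0$, move the mass of $P_n$ and of $P$ in each cell of $\mathscr Q_{\beta h}$ to one point of that cell. This shows that

$$\|\hat f_n-K_h*P\|_1\le2\sup_{\|u\|\le\beta}\|K-K(\cdot-u)\|_1+\sum_{Q\in\mathscr Q_{\beta h}}|P_n(Q)-P(Q)|.$$

The left side tends to zero, by (D) and continuity of translation in $L_1$. Also $K_h*f\to f$ in $L_1$. For a compact set $F\subset N$ with closed $\beta$-neighborhood $F^\beta$,

$$\lambda\{K_h*P_s>\varepsilon\}\le\lambda(F^\beta)+\frac1\varepsilon\Big(P_s(F^c)+\int_{\|u\|>\beta/h}K(u)\,du\Big).$$

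Let $n\to\infty$, then $\beta\to0$, and then $P_s(F^c)\to0$. This proves the first claim in (13).

For the second, let $U$ be the union of the cells of $\mathscr Q_h$ that contain a point of $F\cap\{\hat f_n\le M\}$. By (5), each such cell satisfies $P_n(Q)\le Mh^d/(\kappa K(0))\le C\lambda(Q)$, with $C$ independent of $n$. Hence $P_n(U)\le C\lambda(F^h)\to0$, and (D) gives $P(U)\to0$. Because $P_s(F^c)$ can be made arbitrarily small, (13) follows.

If $y=0$, then for each $\varepsilon>0$ and large $n$,

$$P(\hat A^c)\le P_s\{\hat f_n\le\varepsilon\}+\int_{\{f\le2\varepsilon\}}f\,d\lambda+\int_{\{|\hat f_n-f|>\varepsilon\}}f\,d\lambda.$$

By (13), this forces $P(\hat A)\to1$, contrary to $\alpha<1$. So $0<y<\infty$.

Because $\lambda\{0<|f-y|\le2\varepsilon\}\to0$ as $\varepsilon\to0$, (13) yields

$$\lambda(\{f>y\}\setminus\hat A)\to0,\qquad\lambda(\hat A\cap\{f<y\})\to0,\qquad P_s(\hat A)\to\sigma.$$

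Together with $P(\hat A)\to\alpha$, these limits show that $\lambda(\hat A\cap\{f=y\})$ converges to the number $v\in[0,\lambda\{f=y\}]$ determined by

$$\alpha=\sigma+\int_{\{f>y\}}f\,d\lambda+yv.$$

Choose a Borel set $D_n\subset\{f=y\}$ of volume $v$ that either contains or is contained in $\hat A\cap\{f=y\}$. The set $A_n=N\cup\{f>y\}\cup D_n$ has probability $\alpha$ and maximizes $P(A)-y\lambda(A)$. It therefore belongs to $\mathscr M_\alpha$. By construction, $\lambda(\hat A\,\Delta\,A_n)\to0$.

**Part (b).** Consider the condition

$$\mu_n[0,M]\to0\quad\text{for every }M<\infty. \tag{14}$$

By (A), it is equivalent to the same condition on $\nu_n$. By (11), it is therefore equivalent to (iii).

Next, (14) is equivalent to $nq_{h_n}\to\infty$ in $P$-measure. One direction follows from (6), which gives

$$P\{nq_{h_n}\le M\}\le\mu_n[0,M']+\Gamma M/M'\qquad\text{for all }M'>0.$$

The other follows from (10) and (C) with $\theta=1$.

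We have $q_h(x)\le P(B(x,h))$. A ball of radius $h$ meets a bounded number of cells, so the argument for (6) also bounds $\int P(B(x,h))/q_h(x)\,P(dx)$ uniformly in $h$. Hence $nq_{h_n}\to\infty$ in $P$-measure if and only if (iv) holds. Thus (iii), (iv), and (14) are equivalent.

Part (a) shows that (iii) implies (i). The coverage is a nondecreasing function of $\alpha$ with values in $[0,1]$, so its pointwise convergence to $\alpha$ is uniform. Thus (i) implies (ii).

Finally, suppose that (14) fails. Along a subsequence, $\mu_n$ and $\nu_n$ converge to a common law $\mu$ on $[0,\infty]$ whose support has a finite minimum $s_0$. Choose $\alpha$ with $\mu[s_0+\frac12,\infty]<\alpha<1$. Because $\nu_n(s_0-\frac12,\infty)\to1$, (11) gives $T_{n,\alpha}\ge s_0+\frac12$ eventually. Along the subsequence,

$$\limsup P(\hat A_{n,\alpha})\le\mu[s_0+\tfrac12,\infty]<\alpha,$$

so (ii) fails.

**Part (c).** A bounded set $W$ meets $O(h_n^{-d})$ cells, so

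$$P(W\cap\{nq_{h_n}\le M\})=O\big(M/(nh_n^d)\big).$$

Hence $nh_n^d\to\infty$ implies (iv). Conversely, by Lebesgue's differentiation theorem for measures, $P(B(x,h))/h^d$ has a finite limit as $h\to0$ for $\lambda$-almost every $x$. If $\sigma<1$, these points have positive $P$-measure. Then (iv) fails whenever $nh_n^d$ is bounded along a subsequence. ∎

### 5.5. Proof of Theorem 2

Fix a positive integer $\theta$. Put $V=1-e^{-\theta k}$, which is integrable, and $V_h=h^{-d}V(\cdot/h)$. Then

$$\Lambda_n(\theta,h)=\int\big(1-h^d(V_h*f)(x)\big)^nf(x)\,dx.$$

As $h\to0$, $V_h*f\to f\int V$ in $L_1$, and hence in $P$-measure. If $nh_n^d\to c$, bounded convergence gives

$$\Lambda_n(\theta,h_n)\to\int\exp\Big(-cf(x)\int V\Big)f(x)\,dx=Ee^{-\theta Z}.$$

By (C), all moments of $e^{-s}$ under $\mu_n$ converge to those of $e^{-Z}$. Therefore $\mu_n$, and with it $\nu_n$, converges weakly to the law of $Z$.

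Write $\xi=\xi_\alpha$. For $t<\xi$ we have $\Pr(Z>t)>\alpha$, so $\nu_n(t,\infty)>\alpha$ eventually. By (11), $\liminf T_{n,\alpha}\ge\xi+1$. This proves the first inequality in (4).

If $c=0$, then $Z=0$ and the second inequality is immediate. Let $c>0$. Choose $\beta>0$ and a set $D$ of finite positive volume on which $\beta\le k\le1-\beta$. The quantile $\xi$ lies in the support of $Z$, and $f(X)>0$ almost surely. Mecke's formula for the Poisson process gives

$$\begin{aligned}E\big[\#(\Pi\cap D)\,1_{\{\xi<Z<\xi+1\}}\big]&=E\Big[cf(X)\int_D1_{\{\xi<Z+k(u)<\xi+1\}}\,du\Big]\\&\ge c\,\lambda(D)\,E\big[f(X)1_{\{|Z-\xi|<\beta\}}\big]>0.\end{aligned}$$

Thus $\Pr(Z\ge\xi+1)<\Pr(Z>\xi)\le\alpha$.

If the distribution function of $Z$ is continuous and strictly increasing on $[0,\infty)$, then $\Pr(Z\ge t)<\alpha$ for all $t>\xi$. Hence $T_{n,\alpha}\to\xi+1$, and the coverage converges as stated.

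The final assertion follows from Theorem 1(c) and from (4), applied to a subsequence on which $nh_n^d$ has a finite limit. ∎

### 5.6. Proof of Theorem 3

Sufficiency and the last sentence follow from Theorem 1. A continuous kernel satisfies $\lambda\{0<K<K(0)\}>0$. So if $h_n\to0$, Theorem 2 shows that $nh_n^d\to\infty$ is necessary. It remains to find a density for which (3) fails when a subsequence of $h_n$ tends to some $h\in(0,\infty]$.

Let $\varphi$ be a continuous radial density that is strictly decreasing in the radius on $B(0,1)$ and zero outside. The two densities below have no flat part at a positive level. Their MV-sets are therefore unique up to null sets, and have the form $A=\{f\ge y\}$ with $0<y<\max f$.

*Case 1: $h<\infty$.* For a unit vector $e$, let

$$f(x)=\sum_{j\ge1}\varphi\big(2^{j/d}(x-3je)\big).$$

All the bumps have the same height, so $A$ has positive volume outside every ball. The kernel is Lipschitz and vanishes at infinity, and $P_n\to P$ weakly almost surely. Hence $\hat f_n\to K_h*f$ uniformly along the subsequence, almost surely. This limit is positive $P$-almost everywhere and vanishes at infinity.

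If (3) held in probability, it would hold almost surely along a further subsequence. The coverage limit $\alpha<1$ would force $\liminf z_{n,\alpha}>0$. The sets $\hat A_{n,\alpha}$ would then eventually lie in one ball, contradicting the second limit in (3).

*Case 2: $h=\infty$.* Choose $v$ with $b=\|\nabla k(v)\|>0$, and put $e=\nabla k(v)/b$ and $L=\sup\|\nabla k\|$. Because $k$ is maximal at the origin, $\nabla k(0)=0$ and $v\ne0$. Choose $\rho\in(0,1)$ with $L\rho/(1-\rho)\le b/4$, and set $m_j=(1-\rho)\rho^j$ for $j\ge0$.

Put $c_0=0$, $c_j=-h_{n_j}v$ for $j\ge1$, and $B_j=B(c_j,1)$. Choose the indices $n_1<n_2<\cdots$ successively from the subsequence. Take $n_j$ so large that $n_jm_j\ge j$, that $B_j$ is disjoint from the earlier balls, and that for all $x\in B_0$,

$$\partial_ek\Big(\frac{x-x'}{h_{n_j}}\Big)\ge\begin{cases}3b/4,&x'\in B_j,\\-bm_j/4,&x'\in B_0\cup\dots\cup B_{j-1}.\end{cases}$$

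This is possible because $\nabla k$ is continuous at $v$ and at $0$. Let $f=\sum_{j\ge0}m_j\varphi(\cdot-c_j)$. For $n=n_j$,

$$\inf_{x\in B_0}\frac{h_n}n\,\partial_eS_{h_n}(x)\ge\frac{3b}4P_n(B_j)-\frac{bm_j}4-LP_n\Big(\bigcup_{i>j}B_i\Big).$$

By Chebyshev's inequality, the right side divided by $m_j$ converges in probability to $b/2-L\rho/(1-\rho)\ge b/4$. So with probability tending to one, $\hat f_n$ increases in the direction $e$ throughout $B_0$.

The set $A\cap B_0$ is a centered ball of radius strictly between zero and one. Choose a small centered ball $U\subset A\cap B_0$ and $s>0$ such that $U+se\subset B_0\setminus A$. On the event just described, each $x\in U$ satisfies $x\notin\hat A_{n,\alpha}$ or $x+se\in\hat A_{n,\alpha}$. Hence $\lambda(\hat A_{n,\alpha}\,\Delta\,A)\ge\lambda(U)$, and (3) fails in probability. ∎
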